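# A Short Proof of Bolt-on Differential Privacy for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li, Kumar, Chaudhuri, Jha and Naughton showed that permutation-based stochastic gradient descent (SGD) becomes differentially private when a little noise is added once, to its output. Two things make up the length of their proof: (1) it imports expansion properties of gradient steps, which rest on co-coercivity, and (2) it unrolls a recursion separately for convex and for strongly convex losses. This paper gives a self-contained proof that avoids both. For (1), we compare two quadratic models of the loss on a sphere, using only the theorems of Thales and Pythagoras. For (2), we measure the distance between two runs in units of the current step size. This quantity can grow only when the runs read different examples. The result is one sensitivity bound, $2kL$ times the last step size, which gives both privacy theorems with their original hypotheses and constants.

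## 1 Introduction

Most private versions of SGD add noise inside the training loop. The *bolt-on* method of Wu et al. [18] leaves the loop untouched and perturbs only the final model, so it can be attached to an existing system.

The method rests on a sensitivity theorem. Consider $k$ passes over $m$ examples with an $L$-Lipschitz, $\beta$-smooth loss. If the loss is convex and the step size is a constant $\eta\le 2/\beta$, then replacing one example moves the output by at most $2kL\eta$. If the loss is $\gamma$-strongly convex and the step sizes are $\min(1/\beta,1/(\gamma t))$, the output moves by at most $2L/(\gamma m)$. Noise calibrated to these bounds gives $\varepsilon$-differential privacy. This is the main result of [18] (Corollary 1, Lemma 8, and Theorems 4 and 5 there).

The original proof passes through seven lemmas, four of them stated without proof. The strongly convex case needs a product of contraction factors for each pass, and a case distinction on when the replaced example is first read. We replace this chain by two short lemmas, both proved in full. Our contributions are as follows.

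- We prove the classical contraction property of a gradient step by a short geometric argument. It uses no co-coercivity and no second derivatives, and it treats $\gamma=0$ and $\gamma>0$ alike. It streamlines an argument of Wachsmuth and Wachsmuth [17].
- We show that the two sensitivity bounds are the same bound, $2kL\eta_T$, where $\eta_T$ is the last step size. It follows from one telescoping sum.
- We use the same inequality for the extensions and the one-pass convergence rates of [18]. It also shows that two side claims of [18], on mini-batching and on averaging, need correction in the strongly convex case.

Section 2 fixes the setting. Section 3 describes the algorithms and analyzes them; the proof of the main theorem ends with Section 3.2.2. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2 Preliminaries

**Losses.** Let $\mathcal W\subseteq\mathbb R^d$ be a closed convex set, possibly all of $\mathbb R^d$, and let $\Pi$ be the Euclidean projection onto it. A training set is a tuple $S=(z_1,\dots,z_m)$, and its empirical risk is $L_S(w)=\frac1m\sum_i\ell(w,z_i)$. As in [18], every loss $f=\ell(\cdot,z)$ is $L$-Lipschitz on $\mathcal W$, has a $\beta$-Lipschitz gradient there, and is $\gamma$-strongly convex there. The value $\gamma=0$ means plain convexity. For $x,u\in\mathcal W$ we then have

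$$
\frac\gamma2\|x-u\|^2\;\le\; f(x)-f(u)-\langle\nabla f(u),x-u\rangle\;\le\;\frac\beta2\|x-u\|^2. \tag{1}
$$

The left inequality is the definition of strong convexity. The right one holds because the middle term equals $\int_0^1\langle\nabla f(u+s(x-u))-\nabla f(u),\,x-u\rangle\,ds$.

**Stochastic Gradient Descent.** Given a fixed $w_0\in\mathcal W$, losses $f_1,\dots,f_T$ and step sizes $\eta_t>0$, SGD computes

$$
w_t=\Pi\big(w_{t-1}-\eta_t\nabla f_t(w_{t-1})\big). \tag{2}
$$

In $k$-pass *permutation-based SGD* (PSGD), $T=km$ and each pass reads every example once. The order is drawn independently of the data, either once or afresh for each pass.

The map $\Pi$ is $1$-Lipschitz. Indeed, for $p=\Pi x$ and $q=\Pi y$, the optimality conditions $\langle x-p,q-p\rangle\le0$ and $\langle y-q,p-q\rangle\le 0$ add up to $\|p-q\|^2\le\langle x-y,p-q\rangle$.

We ignore the trivial case where $\mathcal W$ is a point. We may also assume that $\mathcal W$ has interior points: otherwise we work in its affine hull, since $\Pi$ discards the normal component of the gradient. Then $\|\nabla f\|\le L$ on $\mathcal W$, and (1) gives $\gamma\le\beta$.

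**Differential Privacy.** Two training sets are *neighbors* if they differ in one position. A randomized algorithm $A$ is $(\varepsilon,\delta)$-*differentially private* if
$$\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$$
for all neighbors $S,S'$ and all events $E$. When $\delta=0$, it is called $\varepsilon$-differentially private [4].

## 3 Private SGD

We first recall the two algorithms of [18], and then analyze them together.

### 3.1 Algorithms

Both algorithms run $k$-pass PSGD and release $w_T+\kappa$. The noise $\kappa\in\mathbb R^d$ is independent of the run and has density proportional to $\exp(-\varepsilon\|\kappa\|/\Delta)$. They differ only in their parameters.

| | Loss | Step size $\eta_t$ | $\Delta$ |
|---|---|---|---|
| Algorithm 1 | convex ($\gamma=0$) | $\eta\le 2/\beta$ | $2kL\eta$ |
| Algorithm 2 | strongly convex ($\gamma>0$) | $\min\big(\frac1\beta,\frac1{\gamma t}\big)$ | $\frac{2L}{\gamma m}$ |

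### 3.2 Analysis

**Overview.** We work throughout with the reciprocal step size $a_t=1/\eta_t$. Multiplied by $a$, a gradient step becomes the map $u\mapsto au-\nabla f(u)$. We show that this map is $(a-\gamma)$-Lipschitz. Strong convexity therefore pays for an increase of $\gamma$ in $a_t$ at every step, and neither algorithm increases $a_t$ faster than that.

#### 3.2.1 One Gradient Step

**Lemma 1.** *Let $f$ be a loss, let $a\ge(\beta+\gamma)/2$, and put $g(u)=au-\nabla f(u)$. Then for all $u,v\in\mathcal W$,*
$$\|g(u)-g(v)\|\le(a-\gamma)\|u-v\|.$$

*Proof.* Write $c=a-\gamma$ and $r=\|u-v\|$, and assume $r>0$. Consider the quadratic model
$$Q_u(x)=f(u)+\langle\nabla f(u),x-u\rangle+\frac a2\|x-u\|^2 .$$
Since $\beta-a\le c$, inequality (1) gives $|Q_u(x)-f(x)|\le\frac c2\|x-u\|^2$, and likewise for $Q_v$.

Suppose that the sphere with diameter $[u,v]$ lies in $\mathcal W$. For $x$ on this sphere, $x-u$ and $x-v$ are orthogonal, so
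$$|Q_v(x)-Q_u(x)|\le\frac c2\big(\|x-u\|^2+\|x-v\|^2\big)=\frac{cr^2}{2}.$$
But $Q_v-Q_u$ is affine, with gradient $g(u)-g(v)$. Its maximum and minimum on a sphere of diameter $r$ therefore differ by $r\|g(u)-g(v)\|$. Hence $r\|g(u)-g(v)\|\le cr^2$, as claimed.

This settles the case $\mathcal W=\mathbb R^d$. In general, if $u$ and $v$ are interior points, cut $[u,v]$ into pieces so short that their spheres lie in $\mathcal W$, and add the bounds. Boundary points follow by continuity of $g$. ∎

#### 3.2.2 Convex and Strongly Convex Optimization

Call the step sizes *admissible* if, for all $t\ge1$,

$$
a_t\ge\frac{\beta+\gamma}2\qquad\text{and}\qquad a_{t+1}\le a_t+\gamma. \tag{3}
$$

**Lemma 2 (Sensitivity).** *Run (2) twice from $w_0$ with the same admissible step sizes, once on losses $f_t$ and once on losses $f_t'$. If the losses differ in at most $k$ of the first $T$ steps, then*
$$\|w_T-w_T'\|\le 2kL\eta_T.$$

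*Proof.* Let $\delta_t=\|w_t-w_t'\|$. Let $\chi_t$ be $1$ if $f_t\ne f_t'$ and $0$ otherwise. Put $g_t(u)=a_tu-\nabla f_t(u)$, so that $w_t=\Pi(g_t(w_{t-1})/a_t)$, and define $g_t'$ likewise. At every point, $g_t$ and $g_t'$ differ by at most $2L\chi_t$. Since $\Pi$ is $1$-Lipschitz, Lemma 1 gives

$$
a_t\delta_t\;\le\;\|g_t(w_{t-1})-g_t'(w_{t-1}')\|\;\le\;(a_t-\gamma)\,\delta_{t-1}+2L\chi_t. \tag{4}
$$

The term $(a_t-\gamma)\delta_{t-1}$ is zero for $t=1$, and is at most $a_{t-1}\delta_{t-1}$ afterwards. Summing over $t$ gives $a_T\delta_T\le2kL$. ∎

The main theorem follows.

**Theorem 1 (Wu et al. [18]).** *In each of Algorithms 1 and 2, runs on neighboring training sets with the same order satisfy $\|w_T-w_T'\|\le\Delta$. Both algorithms are $\varepsilon$-differentially private.*

*Proof.* Fix the order. The replaced example is read $k$ times. Algorithm 1 has $\gamma=0$ and constant $a_t\ge\beta/2$. Algorithm 2 has $a_t=\max(\beta,\gamma t)$, so $\eta_T\le1/(\gamma km)$. Both satisfy (3), and in both cases Lemma 2 gives
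$$\|w_T-w_T'\|\le2kL\eta_T\le\Delta.$$
At any $y\in\mathbb R^d$, the densities of $w_T+\kappa$ and $w_T'+\kappa$ therefore have ratio
$$\exp\Big(\frac\varepsilon\Delta\big(\|y-w_T'\|-\|y-w_T\|\big)\Big)\le e^\varepsilon .$$
Integrate over the event, and average over the order, whose law is the same for both training sets. ∎

#### 3.2.3 Extensions

Theorem 1 already covers constrained optimization and fresh permutations. We now turn to the other variants considered in [18].

**$(\varepsilon,\delta)$-Differential Privacy.** The Gaussian mechanism [5, Theorem A.1] states the following. Let $\varepsilon\in(0,1)$, and suppose that a deterministic query moves by at most $\Delta$ in Euclidean norm between neighbors. Then adding $\mathcal N(0,\sigma^2I)$ with $\sigma>\sqrt{2\ln(1.25/\delta)}\,\Delta/\varepsilon$ is $(\varepsilon,\delta)$-differentially private. Applying this for each fixed order and averaging gives Theorems 6 and 7 of [18].

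**Other Step Sizes.** Inequality (4) needs only the first condition in (3), and can be written as
$$\delta_t\le(1-\gamma\eta_t)\delta_{t-1}+2L\eta_t\chi_t.$$
For $\gamma=0$ and arbitrary $\eta_t\le2/\beta$, this gives $\delta_T\le2L\sum_t\eta_t\chi_t$. For $\gamma>0$, a constant $\eta\le2/(\beta+\gamma)$ and one repeated permutation, it gives
$$\delta_T\le2L\eta\sum_t\chi_t(1-\gamma\eta)^{T-t}\le\frac{2L\eta}{1-(1-\gamma\eta)^m}.$$
These are Lemmas 6 and 7 of [18].

**Regularization.** The constant $L$ entered only through $\|\nabla f_t-\nabla f_t'\|\le2L$. A regularizer common to all losses cancels in this difference, as it does for exact minimizers in [3]. So in Theorem 1 one may take $L$ to be the Lipschitz constant of the unregularized loss, and $\mathcal W$ need not be bounded.

**Mini-batching.** Let $b$ divide $m$, and let each update average a batch of $b$ losses. Such an average satisfies the assumptions of Section 2, and replacing one example changes its gradient by at most $2L/b$. The proof of Lemma 2 thus gives
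$$\delta_T\le 2kL\eta_T/b,\qquad T=km/b.$$
For Algorithm 1 this gains a factor $b$, as stated in [18]. For Algorithm 2, with $t$ counting updates, we only have $\eta_T\le b/(\gamma km)$, and the bound remains $2L/(\gamma m)$.

The factor $b$ is claimed in [18] for this case too, but it does not hold. Take $\mathcal W=[-1,1]$ and $\ell(w,z)=(w-z)^2/2$ with $z\in[-1,1]$. Then $\beta=\gamma=1$, $L=2$ and $\eta_t=1/t$. The iterate $w_t$ is the mean of the examples read so far, so $w_T$ is the mean of $S$ for every order and every $b$. Its sensitivity is $2/m$. Noise calibrated to $2L/(\gamma mb)=4/(mb)$ gives privacy loss $b\varepsilon/2$, which exceeds $\varepsilon$ for $b\ge3$.

**Model Averaging.** With a constant step size, Lemma 2 bounds every $\delta_t$ by $2kL\eta$. Any fixed convex combination of the iterates obeys the same bound.

With decreasing step sizes, $\delta_t$ can decrease, contrary to a remark in [18]. In the example above, take $b=k=1$ and let the first example read change from $-1$ to $1$. Then $w_t'-w_t=2/t$. The mean of $w_1,\dots,w_m$ moves by $2H_m/m$, where $H_m=\sum_{t\le m}1/t$. This exceeds $2L/(\gamma m)$ for $m\ge4$. Averaging only the second half of the run avoids the logarithm, as we show next.

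#### 3.2.4 Convergence of Optimization

The convergence results of [18] rely on Shamir's analysis [15] through transductive Rademacher complexity. Under the assumptions already needed for privacy, Lemma 2 can take its place, by the swapping argument of [12, 16]. Let $w^*$ minimize $L_S$ over $\mathcal W$, and suppose that $\|w_0-w^*\|\le R$. The next lemma is proved in Appendix A.

**Lemma 3.** *For one pass in uniformly random order with admissible step sizes,*
$$\sum_{t=0}^{m-1}\mathbb E\big[L_S(w_t)-L_S(w^*)\big]\le\frac{R^2}{2\eta_1}+\frac{L^2}2\sum_{t=1}^m\eta_t+\frac{2L^2}m\sum_{t=1}^{m-1}t\,\eta_t .$$

We release $\tilde w=\Pi(\bar w+\kappa)$, where $\bar w$ is an average of iterates. The projection can be omitted if the losses are $L$-Lipschitz on all of $\mathbb R^d$.

**Theorem 2.** *Consider one pass in uniformly random order, with $m\ge2$. In both cases below, $\tilde w$ is $\varepsilon$-differentially private.*

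*(a) Convex. Let $\eta=R/(L\sqrt m)\le2/\beta$, let $\bar w$ be the mean of $w_0,\dots,w_{m-1}$, and let $\Delta=2L\eta$. Then*
$$\mathbb E[L_S(\tilde w)-L_S(w^*)]\le\frac{2LR}{\sqrt m}+\frac{2dLR}{\varepsilon\sqrt m}.$$

*(b) Strongly convex. Use the step sizes of Algorithm 2, let $\bar w$ be the mean of $w_{\lfloor m/2\rfloor},\dots,w_{m-1}$, and let $\Delta=6L/(\gamma m)$. Then*
$$\mathbb E[L_S(\tilde w)-L_S(w^*)]\le\frac{\beta R^2}m+\frac{L^2(H_m+4)}{\gamma m}+\frac{6dL^2}{\varepsilon\gamma m}.$$

These are the rates of Theorems 10 and 12 of [18], without the restriction to losses of a linear predictor. Part (b) differs from Theorem 12, which uses the step sizes $1/(\gamma t)$ and the full average. We made these changes so that the output is provably private. Appendix A.3 gives the optimization error for the original choices.

## 4 Related Work

Coupling two runs of SGD is due to Hardt, Recht and Singer [8]. Fixing the order and deducing privacy is due to Wu et al. [18], and the density comparison is that of [4]. We keep these ideas. Later applications, such as [10, 11], quote the bounds of [18].

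The statement of Lemma 1 is classical [13, 14], and is a form of the Baillon–Haddad theorem [1]. The route behind [8, 18] first derives co-coercivity from (1) by an auxiliary minimization. It applies this again to $f-\frac\gamma2\|\cdot\|^2$ for the strongly convex case, and then expands a squared distance in each of the two regimes. None of these steps is needed here.

For twice differentiable losses there is a short proof through the eigenvalues of the Hessian; see [6, Proposition 18] and [7, Theorem 3.6]. By itself it does not give Theorem 1, and it misses the Huber SVM loss used in [18]. The general case needs an additional argument, such as smoothing.

The closest earlier proof is that of Wachsmuth and Wachsmuth [17, Lemma 2.1]; see also [2]. They show that a two-sided Taylor bound makes the gradient Lipschitz, which yields Lemma 1 when applied to $\frac a2\|\cdot\|^2-f$. Their proof adds four Taylor inequalities around a parallelogram with a free diagonal, and then chooses that diagonal in two stages. Our argument amounts to taking the parallelogram to be a rectangle. The four inequalities then become one bound on a sphere, and nothing is left to optimize. The subdivision for a general domain also appears in their proof.

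For decreasing step sizes, [8] and [18] evaluate products of the factors $1-1/t$, and treat the steps before time $\beta/\gamma$ separately. We took the weight $1/\eta_t$ from regret analysis, where Hazan, Agarwal and Kale [9] apply it to the squared distance from a comparator. Applied to the distance between two runs, it removes the products, the separate initial phase and the distinction between the two algorithms. We have not seen this form of the sensitivity proof elsewhere.

We claim no new method in Section 3.2.4. The swap is due to Nagaraj, Jain and Netrapalli [12], and we use it in the form given by Sherman, Koren and Mansour [16]. The regret calculation is from [9, 19].

## 5 Conclusion and Future Work

Both privacy theorems for bolt-on SGD come from one fact. Measured in units of the current step size, the distance between two runs grows by at most $2L$ when they read different examples, and does not grow otherwise. Proving this takes only the Taylor bounds (1) and a right angle. It would be interesting to find an equally simple quantity for methods with momentum or variance reduction.

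## A Proofs

This appendix concerns convergence only. Theorem 1 does not depend on it.

### A.1 Proof of Lemma 3

Let $f_1,\dots,f_m$ be the losses in the order read, so that $L_S=\frac1m\sum_jf_j$. Fix $0\le t<m$ and an index $j$. Let $w_t'$ be the iterate obtained after exchanging positions $j$ and $t+1$. The exchange preserves the law of the order, so $\mathbb Ef_j(w_t)=\mathbb Ef_{t+1}(w_t')$.

If $j>t$, then $w_t'=w_t$. If $j\le t$, the two runs differ in at most one of the first $t$ steps, and Lemma 2 gives $\|w_t-w_t'\|\le2L\eta_t$. Averaging over $j$,

$$
\mathbb EL_S(w_t)\le\mathbb Ef_{t+1}(w_t)+\frac tm\,2L^2\eta_t, \tag{5}
$$

where the last term is zero for $t=0$.

Now let $r_t=\|w_t-w^*\|$. Since $\Pi$ is $1$-Lipschitz and fixes $w^*$,
$$r_t^2\le r_{t-1}^2-2\eta_t\langle\nabla f_t(w_{t-1}),w_{t-1}-w^*\rangle+\eta_t^2L^2 .$$
Combined with the left inequality of (1), this gives

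$$
f_t(w_{t-1})-f_t(w^*)\le\frac{a_t-\gamma}2r_{t-1}^2-\frac{a_t}2r_t^2+\frac{L^2}2\eta_t. \tag{6}
$$

Sum over $t=1,\dots,m$. By (3), the distance terms total at most $(a_1-\gamma)r_0^2/2\le R^2/(2\eta_1)$. Take expectations, use $\mathbb Ef_t(w^*)=L_S(w^*)$, and apply (5). ∎

### A.2 Proof of Theorem 2

By Lemma 2, replacing one example moves $w_t$ by at most $2L\eta_t$, and it does not move $w_0$. In (a) this bound equals $\Delta$. In (b), every averaged index has $t\ge\lfloor m/2\rfloor\ge m/3$, so the bound is at most $6L/(\gamma m)=\Delta$. Hence $\bar w$ moves by at most $\Delta$. Privacy follows as in Theorem 1, since the final projection does not use the data.

In polar coordinates, $\|\kappa\|$ has density proportional to $s^{d-1}e^{-\varepsilon s/\Delta}$, so its mean is $d\Delta/\varepsilon$. As $\|\tilde w-\bar w\|\le\|\kappa\|$, the noise adds at most $Ld\Delta/\varepsilon$ to the expected risk. This is the last term of each bound.

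For (a), the right side of Lemma 3 is at most $(\frac12+\frac12+1)LR\sqrt m$. Divide by $m$ and use the convexity of $L_S$.

For (b), we have $\eta_1=1/\beta$ and $\eta_t\le1/(\gamma t)$. So the right side of Lemma 3 is at most
$$\frac{\beta R^2}2+\frac{L^2(H_m+4)}{2\gamma}.$$
Every term on the left is nonnegative, and we keep at least $m/2$ of them. Divide by $m/2$ and use convexity again. ∎

### A.3 The Step Sizes $1/(\gamma t)$

Let $a_t=\gamma t$, and suppose that $\mathcal W$ has diameter at most $R$. Consider two runs that differ in one step. While $\gamma t<\beta$, we trivially have $a_t\delta_t\le\beta R$. From then on (4) applies, so $a_t\delta_t\le\beta R+2L$ for all $t$.

Thus (5) holds with $L(\beta R+2L)$ in place of $2L^2$. Inequality (6) is unchanged, and its distance terms now total at most zero. The mean $\bar w$ of $w_0,\dots,w_{m-1}$ therefore satisfies
$$\mathbb E[L_S(\bar w)-L_S(w^*)]\le\frac{L^2H_m/2+L(\beta R+2L)}{\gamma m}=O\!\left(\frac{(L+\beta R)^2\log m}{\gamma m}\right).$$
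This has the form of the optimization term in Theorem 12 of [18], with $L$ and $\beta$ here referring to the whole loss, regularizer included.
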